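\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Minimax rates for the cost-sensitive constrained Lasso,\\
uniformly in the penalty and the thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The cost-sensitive constrained Lasso fits a sparse linear model while bounding the
mean squared error in $L$ groups of interest. Its existing consistency theorem fixes the
number $p$ of predictors and the penalty, treats the feasible set as nonrandom, and gives
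no rate.

We study the method with its constraints estimated from the data, and without any
constraint qualification. Second moments suffice for strong consistency. For sub-Gaussian,
well-conditioned data with $n$ observations per group, the squared estimation error is at
most of order $p/n+\sqrt{\log(2L)/n}$, simultaneously for all penalties and all thresholds.
No estimator does better in the worst case, even for a single penalty and a single vector
of thresholds. The upper bound rests on a geometric fact: the set of all population
solutions has Gaussian width $O(\sqrt{\log(2L)})$ in every dimension. When the solution is
$s$-sparse the minimax rate is $s\log(ep/s)/n+\sqrt{\log(2L)/n}$, and a validated variant of
the method attains it without knowing $s$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A response $Y$ is to be predicted by a linear function $X'\beta$ of
$X=(1,X_1,\ldots,X_p)'$. Besides the overall population, indexed by $0$, there are $L$
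possibly overlapping groups on which accuracy matters. Write $\hat R_l(\beta)$ for the mean
squared error (MSE) on the $l$-th sample and $n$ for the smallest sample size. The
cost-sensitive constrained Lasso (CSCLasso) of Blanquero, Carrizosa, Ram\'irez-Cobo and
Sillero-Denamiel \cite{BCRS} solves
\begin{equation}\label{eq:csc}
\min_{\beta}\ \hat R_0(\beta)+\lambda\|\mathcal A\beta\|_1
\qquad\text{s.t.}\qquad \hat R_l(\beta)\le f_l,\quad l=1,\ldots,L,
\end{equation}
where $\mathcal A$ is a fixed matrix, $\lambda\ge0$, and $f=(f_1,\ldots,f_L)$ is a vector of
thresholds. The main theorem of that paper \cite[Theorem 2]{BCRS} says that, for fixed $p$
and $\lambda$, the solution and the optimal value converge almost surely to their population
counterparts. In that theorem the sample and population problems share one deterministic
feasible set. The feasible set of \eqref{eq:csc}, however, depends on the data, and so do
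the thresholds recommended in \cite{BCRS}.

A small example shows that this matters. Take one standard normal predictor, and let $Y$ be
independent of it and standard normal in population $0$. In \emph{Group 1} the regression
function is $-\theta+2X_1$ and in \emph{Group 2} it is $\theta+2X_1$, with
$0<\theta\le1/2$. Both noise variances are $2-\theta^2$ and both thresholds are $3$. For
every $\lambda$ the population solution is $(0,1)$. If the noise variance of
\emph{Group 2} is raised by $\theta^2$, the intercept of the solution becomes $\theta/4$
(see the proof of Theorem \ref{thm:lower}). As Table \ref{tab:ex} shows, an error in a
constraint can thus be amplified without bound, although the point $(0,2)$ satisfies both
constraints with a wide margin. A variance is only known up to $n^{-1/2}$, so the
coefficients may only be known up to $n^{-1/4}$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
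\hline
$\theta$ & \emph{Change in variance} & \emph{Change in intercept} & \emph{Ratio}\\
\hline
$0.1$ & $10^{-2}$ & $0.025$ & $2.5$\\
$0.01$ & $10^{-4}$ & $0.0025$ & $25$\\
$0.001$ & $10^{-6}$ & $0.00025$ & $250$\\
\hline
\end{tabular}
\caption{Exact sensitivity of the population solution in the two-group example}
\label{tab:ex}
\end{table}

Our main result determines the worst-case error of the CSCLasso. Let $\hat\beta(\lambda,f)$
and $\beta(\lambda,f)$ be the sample and population solutions. For sub-Gaussian,
well-conditioned data we prove that, with high probability,
\begin{equation}\label{eq:headline}
\sup_{\lambda\ge0,\ f}\ \|\hat\beta(\lambda,f)-\beta(\lambda,f)\|^2
\le C\left(\frac pn+\sqrt{\frac{\log(2L)}{n}}\right),
\end{equation}
and we give a matching minimax lower bound for every $\lambda$. The constant depends on no
Slater margin and no Lagrange multiplier, and it does not depend on $\mathcal A$. Since the
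bound is uniform, the tuning parameters may be chosen from the data in any way.

Stochastic programs with sampled constraints have a long history. Consistency under
Slater's condition is treated in \cite[Chapter 5]{SDR}, and equality constraints are
handled by relaxation in \cite{LBP}. The closest finite-sample work is that of Oliveira and
Thompson \cite{OT1,OT2}. They bound the optimality gap and the infeasibility for a single
problem, under metric regularity of the feasible set or Slater's condition, in terms of the
entropy of the feasible set or of a near-optimal set. Their losses and tails are more
general than ours, and they note that H\"older error bounds could also be used. Here the
estimand is the solution itself, the bound holds for all problems \eqref{eq:csc} at once,
and its order is shown to be optimal. The local minimax theories of \cite{DR,YY} concern a
known feasible set, where the phenomenon of Table \ref{tab:ex} is absent.

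Related questions arise in machine learning. Constraints on group losses are used for fair
regression in \cite{ADW}, and \cite{SL} obtains guarantees for all trade-offs between
several losses from uniform convergence over the hypothesis class. In our model that route
costs $\sqrt{p/n}$. For bounded $L$ and $p=\sqrt n$, this is $n^{-1/4}$, against $n^{-1/2}$
in \eqref{eq:headline}. Wegel et al.\ \cite{WKTY} give upper and lower bounds for Pareto
points indexed by known scalarization weights, whereas in \eqref{eq:csc} the weights are
unknown multipliers. A bound of order $(p/n)^{1/4}$ on the unsquared error appears in
\cite{GWHB} for a group distributionally robust estimator, as a first step towards a
faster rate. For the CSCLasso the exponent $1/4$ in $n$ cannot be improved, but the
corresponding term is free of $p$.

Section \ref{sec:def} sets out the model. Section \ref{sec:theory} states the results on
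stability, consistency, rates and optimality, and Section \ref{sec:concl} discusses their
scope. All proofs are in the Appendix.

\section{The CSCLasso with sampled constraints: definition and key aspects}\label{sec:def}

We first define the estimator and its target for every vector of thresholds, and then state
the assumptions.

\subsection{Definition}

Let $p,L\ge1$ and $Z=(Y,X')'$. For $l=0,\ldots,L$ we observe $n_l\ge n$ independent copies
of $Z$ with law $P_l$. Samples with different indices may be arbitrarily dependent, so
groups may overlap. No linear model is assumed to hold. Put
\[
R_l(\beta)=E_l(Y-X'\beta)^2,\qquad S_l=E_lZZ',\qquad \Sigma_l=E_lXX',\qquad
h(\beta)=\|\mathcal A\beta\|_1 .
\]
Hats denote sample versions, and $\|\cdot\|$ is the Euclidean or the operator norm. We also
write
\[
D_l=\hat R_l-R_l,\qquad \zeta=\max_{0\le l\le L}\|\hat S_l-S_l\| .
\]
Deterministic restrictions on $\beta$ are collected in a nonempty closed convex set
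$B\subseteq\R^{p+1}$.

Thresholds that are feasible in the population may be infeasible in the sample, and
conversely. When a problem is infeasible we raise all its thresholds by the least common
amount that makes it feasible. Thus, for $\lambda\ge0$ and $f\in\R^L$, let
\begin{align}
t(f)&=\max\Big\{0,\ \min_{\beta\in B}\max_{1\le l\le L}\big(R_l(\beta)-f_l\big)\Big\},\notag\\
\beta(\lambda,f)&=\argmin\big\{R_0(\beta)+\lambda h(\beta):\ \beta\in B,\
R_l(\beta)\le f_l+t(f),\ 1\le l\le L\big\},\label{eq:pop}
\end{align}
and let $\nu(\lambda,f)$ be the optimal value. We call $f$ \emph{feasible} if $t(f)=0$.
Replacing each $R_l$ by $\hat R_l$ defines $\hat t(f)$, $\hat\beta(\lambda,f)$ and
$\hat\nu(\lambda,f)$. Whenever \eqref{eq:csc} is feasible over $B$, no relaxation takes
place and $\hat\beta(\lambda,f)$ is exactly the CSCLasso.

\subsection{The thresholds}\label{sec:thr}

Two rules are proposed in \cite{BCRS}:
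\begin{equation}\label{eq:rules}
\hat f_l=(1+\tau)\hat R_l(\hat\beta^{ols})\qquad\text{and}\qquad
\hat f_l=(1-\gamma)\hat R_l(\hat\beta^{Lasso}(\lambda)).
\end{equation}
Both are random. Moreover, $\tau$ and $\gamma$ may be pushed to the limit of feasibility,
where Slater's condition fails. For these reasons our bounds allow the sample problem to use
thresholds $\hat f$ different from $f$, and they do not require a strictly feasible point.

\subsection{Assumptions}

\begin{ass}\label{as1}
For $l=0,\ldots,L$, $E_l\|Z\|^2<\infty$ and $\Sigma_l\succeq\mu I$, where $\mu>0$.
\end{ass}

In \cite{BCRS} the response and predictors are absolutely continuous with finite second
moments. This implies Assumption \ref{as1} for any finite family of subpopulations of
positive probability. The finite-sample results need a tail condition as well.

\begin{ass}\label{as2}
$0\in B$, and $E_l\exp\{(v'Z)^2/K^2\}\le2$ for all unit vectors $v$ and $l=0,\ldots,L$.
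\end{ass}

This gives $\|S_l\|\le K^2$. The letter $C$ denotes constants that depend only on $\mu$ and
$K$ and may change from line to line.

\section{Theoretical properties}\label{sec:theory}

Section \ref{sec:stab} gives a deterministic perturbation bound, from which consistency
follows in Section \ref{sec:cons}. The main theorem is in Section \ref{sec:rate}. Section
\ref{sec:sparse} treats sparse solutions, Section \ref{sec:lower} proves that both rates are
optimal, and Section \ref{sec:point} describes the behaviour at a fixed problem.

\subsection{Existence, uniqueness and stability}\label{sec:stab}

Under Assumption \ref{as1} every $R_l$ is strongly convex. Hence the minimum defining $t(f)$
is attained and \eqref{eq:pop} has exactly one solution. The same holds for the sample
problem when $\zeta<\mu$. The next result compares the two solutions.

\begin{prop}\label{prop:stab}
Suppose that Assumption \ref{as1} holds and $\zeta\le\mu/6$. For all $\lambda\ge0$ and
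$f,\hat f\in\R^L$, with $\beta=\beta(\lambda,f)$,
\begin{equation}\label{eq:stab}
\|\hat\beta(\lambda,\hat f)-\beta\|^2\le
\frac8\mu\max_{1\le l\le L}\big|D_l(\beta)-(\hat f_l-f_l)\big|
+\frac{64\,\zeta^2}{\mu^2}\big(1+\|\beta\|^2\big).
\end{equation}
In particular, taking $\hat S_l=S_l$ gives
$\|\beta(\lambda,\hat f)-\beta(\lambda,f)\|^2\le 8\|\hat f-f\|_\infty/\mu$.
\end{prop}

Square-root stability is familiar in perturbation analysis \cite[Chapter 4]{BS}, and the
proof uses the improvement function of the method of centers (see, e.g., \cite{SS}). Two
features of \eqref{eq:stab} are important here. Its constants are global, and the term that
is not squared involves the sampling error only at the population solution.

\subsection{Consistency}\label{sec:cons}

\begin{thm}\label{thm:cons}
Let $p$, $L$ and the laws $P_l$ be fixed, and let Assumption \ref{as1} hold. With
probability one, as $n\to\infty$,
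\[
\sup_{\lambda\ge0,\ f\in\R^L}
\frac{\|\hat\beta(\lambda,f)-\beta(\lambda,f)\|^2}{1+\|\beta(\lambda,f)\|^2}\longrightarrow0 .
\]
The denominator is bounded if $0\in B$. If $\hat f\to f$ almost surely, then almost surely
$\hat\beta(\lambda,\hat f)\to\beta(\lambda,f)$ and
$\hat\nu(\lambda,\hat f)\to\nu(\lambda,f)$ for every $\lambda\ge0$.
\end{thm}

Proposition \ref{prop:stab} and Theorem \ref{thm:cons} remain true for $L=0$ if the terms
involving constraints are deleted, and that case is \cite[Theorem 2]{BCRS}. It shows that
$\hat\beta^{ols}$ and $\hat\beta^{Lasso}(\lambda)$ converge almost surely. Hence so do the
thresholds \eqref{eq:rules}, and Theorem \ref{thm:cons} covers both rules.

\subsection{A uniform rate of convergence}\label{sec:rate}

By \eqref{eq:stab}, a uniform rate requires control of $D_l$ on the set of all population
solutions. For a probability vector $w=(w_0,\ldots,w_L)$ write $R_w=\sum_lw_lR_l$, and let
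\[
T=\Big\{\argmin_{\beta\in B}\ R_w(\beta)+\kappa h(\beta):\ w\text{ a probability vector},\
\kappa\ge0\Big\}.
\]
The Gaussian width of a bounded set $V$ is $W(V)=E\sup_{v\in V}g'v$, where $g$ is a standard
normal vector. The unit ball has width of order $\sqrt p$. The set $T$ is a nonlinear family
with $L+1$ parameters, yet its width obeys the same bound as that of $L+1$ points.

\begin{prop}\label{prop:width}
Under Assumptions \ref{as1} and \ref{as2}, the set $T$ contains every $\beta(\lambda,f)$,
lies in the centred ball of radius $M=2K^2/\mu$, and satisfies
\[
W(T)\le C\sqrt{\log(2L)} .
\]
\end{prop}

The proof replaces $w$ by a random average of $k$ vertices of the simplex, as in Maurey's
empirical method \cite{Pis}. Used to bound covering numbers, that method loses logarithmic
factors. We use it once, with $k$ constant, and show that the gradient errors it creates
form a set of width $O(W(T)/\sqrt k+\sqrt{k\log(2L)})$. This leads to an inequality with
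$W(T)$ on both sides, which can be solved. We can now state the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $x\ge1$ and $H=x+\log(2L)$, suppose that
$n\ge C(p+H)$, and put
\[
r=\frac pn+\sqrt{\frac Hn}.
\]
With probability at least $1-e^{-x}$, for all $\lambda\ge0$ and all $f,\hat f\in\R^L$,
\begin{align}
\|\hat\beta(\lambda,\hat f)-\beta(\lambda,f)\|^2&\le C\big(r+\|\hat f-f\|_\infty\big),
\label{eq:main1}\\
\max_{0\le l\le L}\big|R_l(\hat\beta(\lambda,f))-\hat R_l(\hat\beta(\lambda,f))\big|&\le Cr .
\label{eq:main2}
\end{align}
\end{thm}

It is observed in \cite[Section 4.1]{BCRS} that the constraints may fail on test data,
especially for large $p$ and small groups. Inequality \eqref{eq:main2} bounds this effect.
However the tuning parameters were selected, the true MSE of a feasible CSCLasso fit exceeds
its threshold by at most $Cr$ in every group.

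\subsection{Sparse solutions in high dimension}\label{sec:sparse}

Now let $\mathcal A=(0|I_p)$ and $B=\R^{p+1}$, and allow $p>n$. We assume that the target
$\beta(\lambda,f)$ is sparse. The least squares coefficients of the individual groups may be
dense. Algorithm \ref{alg} computes a CSCLasso path in its $\ell_1$-budget form and selects a
point using a validation sample, which is an independent copy of the training data with
errors $\tilde R_l$. The last step is Lepski's method \cite{Lep}.

\begin{algorithm}[ht]
\caption{Validated CSCLasso, with $\varepsilon=\sqrt{H/n}$ and $M=2K^2/\mu$}\label{alg}
\begin{enumerate}
\item For each multiple $m$ of $1/n$ in $[0,M\sqrt p]$, compute a candidate
\[
b_m\in\argmin\big\{\hat R_0(b):\ h(b)\le m,\ \|b\|\le M,\
\hat R_l(b)\le f_l+C_1\varepsilon,\ 1\le l\le L\big\}.
\]
Skip infeasible problems. If all are infeasible, return $0$.
\item For $u\in\{\varepsilon,2\varepsilon,4\varepsilon,\ldots\}$, let $b(u)$ minimize
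$\tilde R_0+\lambda h$ among the candidates with $\tilde R_l\le f_l+u$ for $1\le l\le L$,
if there are any.
\item Return $\check\beta=b(u)$ for the smallest $u$ such that $b(u)$ exists and
$\|b(u)-b(\bar u)\|^2\le C_2\bar u$ for all grid values $\bar u\ge u$. (Only
$\bar u<4M^2/C_2$ need be checked.)
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:sparse}
Let Assumptions \ref{as1} and \ref{as2} hold, with $\mathcal A=(0|I_p)$ and $B=\R^{p+1}$.
There are $C_1,C_2$, depending only on $\mu$ and $K$, with the following property. Let
$\lambda\ge0$, let $f$ be feasible, and suppose that $\beta(\lambda,f)$ has at most $s$
nonzero slopes, where $1\le s\le p$. For $x\ge1$ and $H=x+\log(2L)$, with probability at
least $1-e^{-x}$,
\[
\|\check\beta-\beta(\lambda,f)\|^2\le
C\min\left\{1,\ \frac{s\log(ep/s)}{n}+\sqrt{\frac Hn}\right\}.
\]
\end{thm}

The algorithm does not use $s$, and it solves $O(n\sqrt p)$ convex programs.

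\subsection{Optimality of the rates}\label{sec:lower}

\begin{thm}\label{thm:lower}
There are absolute constants $c,K_0>0$ with the following property. Let
$\mathcal A=(0|I_p)$, $B=\R^{p+1}$ and $f=(3,\ldots,3)$, and let the $L+1$ samples be
independent and of size $n$. For all $n,L\ge1$, $1\le s\le p$ and $\lambda\ge0$, and for
every estimator $\tilde\beta$, there are laws $P_0,\ldots,P_L$ satisfying Assumptions
\ref{as1} and \ref{as2} with $\mu=1$ and $K=K_0$ such that $f$ is feasible,
$\beta(\lambda,f)$ has at most $s$ nonzero slopes, and
\[
P\left(\|\tilde\beta-\beta(\lambda,f)\|^2\ge
c\min\Big\{1,\ \frac{s\log(ep/s)}{n}+\sqrt{\frac{\log(2L)}{n}}\Big\}\right)\ge\frac38 .
\]
If $L\ge2$, the laws can be chosen so that some point satisfies all the constraints with
slack at least $3/4$.
\end{thm}

Thus Theorem \ref{thm:sparse} gives the minimax rate. Taking $s=p$ shows that Theorem
\ref{thm:main} does too, so estimating all solutions at once is, up to a constant, no harder
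than estimating one. With two or more groups, assuming Slater's condition with a fixed
margin would improve neither rate.

\subsection{Asymptotic behaviour at a fixed problem}\label{sec:point}

The hard instances in Theorem \ref{thm:lower} vary with $n$. For a fixed problem only two
rates arise. Let $f$ be feasible and $\beta=\beta(\lambda,f)$. A \emph{multiplier} is a
vector $\eta\ge0$ such that $\eta_l(R_l(\beta)-f_l)=0$ for all $l$ and $\beta$ minimizes
$R_0+\lambda h+\sum_{l\ge1}\eta_lR_l$ on $B$.

\begin{thm}\label{thm:point}
Fix $p$, $L$, $\lambda$, the laws $P_l$ and a feasible $f$. Suppose that Assumption
\ref{as1} holds, $E_l\|Z\|^4<\infty$ for all $l$, $B$ is a polyhedron, and
$\hat f=f+O_P(n^{-1/2})$. Put $e_n=\|\hat\beta(\lambda,\hat f)-\beta\|$.
\begin{enumerate}
\item[(i)] If a multiplier exists, then $e_n=O_P(n^{-1/2})$.
\item[(ii)] If none exists, then $e_n=O_P(n^{-1/4})$. Suppose in addition that $\hat f=f$,
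that samples $1,\ldots,L$ are independent and of size $n$, and that $(Y-X'\beta)^2$ has
positive variance under $P_1,\ldots,P_L$. Then $\liminf_nP(e_n\ge c\,n^{-1/4})>0$ for some
$c>0$.
\end{enumerate}
\end{thm}

Under a constraint qualification, part (i) belongs to classical theory \cite{BS,SDR}. Here
the feasible set may be a single point and the multipliers may be unbounded. Case (ii)
occurs, for instance, when $L=1$, $B=\R^{p+1}$, $f_1=\min R_1$, and the minimizer of $R_1$
does not minimize $R_0+\lambda h$.

\section{Conclusions and extensions}\label{sec:concl}

The consistency theorem of \cite{BCRS} extends, under the same moment conditions, to sampled
constraints and data-driven thresholds, up to the boundary of feasibility. For sub-Gaussian
data the CSCLasso is minimax rate-optimal, simultaneously over all its tuning parameters.
Estimating the constraints adds $\sqrt{\log(2L)/n}$ to the usual squared error of dense or
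sparse regression, and this term is unavoidable.

Some questions remain. Theorem \ref{thm:sparse} concerns a validated variant of the method
at a single pair $(\lambda,f)$, and that variant uses bounds on $\mu$ and $K$. We do not
know whether the sparse rate can be attained uniformly in $(\lambda,f)$. The dependence of
the constants on $\mu$ and $K$ has not been optimized. Finally, the proofs of Propositions
\ref{prop:stab} and \ref{prop:width} use only that $h$ is finite, convex and minimized at
$0$. Theorems \ref{thm:cons} and \ref{thm:main} therefore also hold for the group Lasso
penalty and for the elastic net extension suggested in \cite{BCRS}.

\section*{Appendix: proofs}

\subsection*{Auxiliary results}

Throughout, $F=R_0+\lambda h$ and $\hat F=\hat R_0+\lambda h$.

\begin{lem}\label{lem:growth}
Under Assumption \ref{as1}, the point $\beta=\beta(\lambda,f)$ belongs to $T$, and for all
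$b\in B$,
\begin{equation}\label{eq:growth}
\mu\|b-\beta\|^2\le
\max\Big\{F(b)-F(\beta),\ \max_{1\le l\le L}\big(R_l(b)-f_l-t(f)\big)\Big\}.
\end{equation}
If $0\in B$, every point of $T$ has norm at most $2\max_l\|S_l\|/\mu$.
\end{lem}

\begin{proof}
Call the right side $\Psi(b)$. Then $\Psi(\beta)=0$. Also $\Psi\ge0$ on $B$, because a point
with $\Psi<0$ would be feasible and better than $\beta$. So $\beta$ minimizes $\Psi$ on $B$.
Since $\Psi-\mu\|\cdot\|^2$ is a maximum of convex functions, \eqref{eq:growth} follows.

By optimality, the negative of some subgradient of $\Psi$ at $\beta$ is normal to $B$. A
subgradient of a finite maximum is a convex combination of subgradients of its terms. If $w$
is the vector of weights, $\beta$ therefore minimizes $R_w+w_0\lambda h$ on $B$, and
$\beta\in T$.

Finally, if $0\in B$ and $b$ minimizes $R_w+\kappa h$ on $B$, then $R_w(b)\le R_w(0)$. Thus
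$\mu\|b\|^2\le2\sum_lw_lE_l[YX'b]\le2\max_l\|S_l\|\,\|b\|$.
\end{proof}

Since $D_l(\beta)=v'(\hat S_l-S_l)v$ with $v=(1,-\beta')'$, we have
\begin{equation}\label{eq:D}
|D_l(\beta)|\le\zeta(1+\|\beta\|^2),\qquad
|D_l(\beta+\Delta)-D_l(\beta)|\le2\zeta\sqrt{1+\|\beta\|^2}\,\|\Delta\|+\zeta\|\Delta\|^2 .
\end{equation}

We use three known facts. For a bounded set $V$ in Euclidean space, let
\[
\gamma_2(V)=\inf\sup_{v\in V}\sum_{j\ge0}2^{j/2}\dist(v,V_j),
\]
where the infimum is over \emph{admissible} sequences, that is, sets $V_j\subseteq V$ with
$|V_0|=1$ and $|V_j|\le2^{2^j}$. This number is finite. Allowing the $V_j$ to lie outside
$V$ changes it by a factor of at most $2$.

\begin{itemize}
\item[F1.] (Majorizing measure theorem \cite[Chapter 2]{Tal}.) The quantities $\gamma_2(V)$
and $W(V)$ are equivalent up to absolute constants.
\item[F2.] (Gaussian maxima and concentration \cite[Chapters 2--3]{Mas}.) The convex hull of
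$N$ vectors of norm at most $\rho$ has width at most $\rho\sqrt{2\log N}$. If all vectors of
$V$ have norm at most $\rho>0$, then $P(\sup_Vg'v>W(V)+\rho z)\le e^{-z^2/2}$ for $z>0$.
\item[F3.] (\cite[Theorem 5.5]{Dir}, combined with F1.) Let Assumption \ref{as2} hold, let
all vectors of $V\subset\R^{p+2}$ have norm at most a constant depending on $\mu$ and $K$,
and let $z\ge1$. For each $l$, with probability at least $1-e^{-z}$,
\[
\sup_{v\in V}|v'(\hat S_l-S_l)v|\le
C\left(\frac{W(V)+\sqrt z}{\sqrt n}+\frac{W(V)^2+z}{n}\right).
\]
\end{itemize}

\subsection*{Proof of Proposition \ref{prop:stab}}

Write $\hat\beta=\hat\beta(\lambda,\hat f)$, $\Delta=\hat\beta-\beta$, $t=t(f)$ and
$\hat t=\hat t(\hat f)$. Let $\epsilon$ be the maximum in \eqref{eq:stab}, and put
\[
G=2\zeta\sqrt{1+\|\beta\|^2},\qquad Q=G\|\Delta\|+\zeta\|\Delta\|^2,\qquad e=\epsilon+Q .
\]
By \eqref{eq:D}, the functions $\hat R_l-\hat f_l$ and $R_l-f_l$ differ by at most $e$ at
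both $\beta$ and $\hat\beta$. Evaluation at $\beta$ gives $\hat t\le t+e$, and evaluation at
$\hat\beta$ gives $t\le\hat t+e$. Hence, for $1\le l\le L$,
\[
R_l(\hat\beta)-f_l-t\le2e,\qquad \hat R_l(\beta)-\hat f_l-\hat t\le2e .
\]
The penalty cancels in the sum
\[
[F(\hat\beta)-F(\beta)]+[\hat F(\beta)-\hat F(\hat\beta)]=D_0(\beta)-D_0(\hat\beta)\le Q,
\]
so one of the two brackets is at most $Q/2\le2e$. If it is the first, apply
\eqref{eq:growth} with $b=\hat\beta$. If it is the second, apply \eqref{eq:growth} to the
sample problem, for which $\hat\Sigma_l\succeq(5\mu/6)I$, with $b=\beta$. In either case
\[
\frac{5\mu}6\|\Delta\|^2\le2e\le2\epsilon+2G\|\Delta\|+\frac\mu3\|\Delta\|^2 .
\]
Since $2G\|\Delta\|\le\mu\|\Delta\|^2/4+4G^2/\mu$, we obtain
$\|\Delta\|^2\le8\epsilon/\mu+16G^2/\mu^2$. \qed

\subsection*{Proof of Theorem \ref{thm:cons}}

The strong law gives $\zeta\to0$ almost surely. Once $\zeta\le\mu/6$, \eqref{eq:stab} and
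\eqref{eq:D} yield
\[
\|\hat\beta(\lambda,\hat f)-\beta(\lambda,f)\|^2\le
\frac8\mu\|\hat f-f\|_\infty+\frac{19\zeta}{\mu}\big(1+\|\beta(\lambda,f)\|^2\big)
\]
for all $\lambda,f,\hat f$. Together with Lemma \ref{lem:growth}, this proves the claims
about solutions. For the values, write
$\hat\nu(\lambda,\hat f)=F(\hat\beta)+D_0(\hat\beta)$ with
$\hat\beta=\hat\beta(\lambda,\hat f)$. The first term tends to $\nu(\lambda,f)$ by
continuity, and the second tends to $0$ by \eqref{eq:D}. \qed

\subsection*{Proof of Proposition \ref{prop:width}}

The first two claims follow from Lemma \ref{lem:growth}. In particular
$\|\nabla R_l\|\le C$ on $T$. By F1 it suffices to bound $\Gamma=\gamma_2(T)$, which we may
assume is positive.

Let $k\ge1$ be an integer, to be chosen at the end. Until then, no constant $C$ depends on
$k$. Let $j_0$ be the least integer with $2^{j_0}\ge k\log_2(L+1)$. Choose an admissible
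sequence $(T_j)$ with $\sum_j2^{j/2}\dist(\beta,T_j)\le2\Gamma$ for all $\beta\in T$. Let
$\pi_j\beta$ be a nearest point to $\beta$ in $T_j$, and let
$\delta_j=\pi_j\beta-\pi_{j-1}\beta$. Then
\begin{equation}\label{eq:chain}
\beta=\pi_{j_0}\beta+\sum_{j>j_0}\delta_j,\qquad \sum_{j\ge1}2^{j/2}\|\delta_j\|\le5\Gamma .
\end{equation}

\medskip\noindent\emph{Step 1: sampling the weights.}
For each $\beta\in T$ fix $w$ and $\kappa$ such that $\beta$ minimizes $R_w+\kappa h$ on
$B$, and write $\Sigma_w=\sum_lw_l\Sigma_l$. Draw $k$ independent indices with law $w$, and
let $\bar w$ be their vector of relative frequencies. For any fixed vector $\delta$,
\[
E\|(\Sigma_w-\Sigma_{\bar w})\delta\|^2\le K^4\|\delta\|^2/k .
\]
The increments $\delta_j$ of $\beta$ do not depend on the draw. By \eqref{eq:chain} there is
therefore a realization $\bar w=\bar w(\beta)$ for which
\begin{equation}\label{eq:maurey}
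\sum_{j>j_0}2^{j/2}\|v_j\|\le\frac{5K^2\Gamma}{\sqrt k},\qquad\text{where }
v_j=(\Sigma_w-\Sigma_{\bar w})\delta_j .
\end{equation}
Fix such a realization for each $\beta$, and put
\[
\xi(\beta)=\nabla R_w(\beta)-\nabla R_{\bar w}(\beta),\qquad U=\{\xi(\beta):\beta\in T\}.
\]
All vectors of $U$ have norm at most $C$, and $\bar w$ takes at most
$(L+1)^k\le2^{2^{j_0}}$ values.

\medskip\noindent\emph{Step 2: the width of $U$.} We claim that
\begin{equation}\label{eq:U}
W(U)\le C2^{j_0/2}+C\Gamma/\sqrt k .
\end{equation}
The gradients are affine, so $\xi(\beta)=\xi_0+2\sum_{j>j_0}v_j$, where
$\xi_0=\nabla R_w(\pi_{j_0}\beta)-\nabla R_{\bar w}(\pi_{j_0}\beta)$. The vector $\xi_0$ lies
in the convex hull of the vectors $\nabla R_l(b)-\nabla R_m(b)$ with $b\in T_{j_0}$ and
$0\le l,m\le L$. There are at most $(L+1)^22^{2^{j_0}}$ of them, so F2 gives
$E\sup_\beta g'\xi_0\le C2^{j_0/2}$.

For $j>j_0$, a difference $\delta$ of a point of $T_j$ and a point of $T_{j-1}$, and
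$i\in\{1,\ldots,k\}$, define
\[
V(\delta,i)=\big\{v\in\conv\{(\Sigma_l-\Sigma_m)\delta:0\le l,m\le L\}:\
\|v\|\le iK^2\|\delta\|/k\big\}.
\]
Since $\|\Sigma_l-\Sigma_m\|\le K^2$, the set $V(\delta,k)$ is the whole convex hull. By F2,
\[
W(V(\delta,i))\le C\|\delta\|\sqrt{\log(L+1)}\le C2^{j/2}\|\delta\|/\sqrt k .
\]
Let $z\ge4$. Again by F2, the inequality
\begin{equation}\label{eq:conc}
\sup_{v\in V(\delta,i)}g'v\le
\frac{C2^{j/2}\|\delta\|}{\sqrt k}+z\,2^{j/2}\,\frac{iK^2\|\delta\|}{k}
\end{equation}
fails with probability at most $\exp(-z^22^{j-1})$. At level $j$ there are at most
$k2^{2^{j+1}}\le2^{3\cdot2^j}$ pairs $(\delta,i)$. Hence \eqref{eq:conc} holds for all
$j,\delta,i$ outside an event of probability at most
$\sum_{j>j_0}\exp(-z^22^{j-2})\le Ce^{-z^2/4}$.

Given $\beta$ and $j$, take the least $i$ with $v_j\in V(\delta_j,i)$. Then
$iK^2\|\delta_j\|/k\le\|v_j\|+K^2\|\delta_j\|/k$. Outside the exceptional event,
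\eqref{eq:chain} and \eqref{eq:maurey} therefore give, for every $\beta\in T$,
\[
\sum_{j>j_0}g'v_j\le Cz\sum_{j>j_0}2^{j/2}\Big(\|v_j\|+\frac{\|\delta_j\|}{\sqrt k}\Big)
\le\frac{Cz\Gamma}{\sqrt k}.
\]
Integrating this tail bound proves \eqref{eq:U}.

\medskip\noindent\emph{Step 3: recovering $T$ from $U$.} We claim that
\begin{equation}\label{eq:TU}
\Gamma\le C2^{j_0/2}+C\gamma_2(U).
\end{equation}
For $u\in U$, let $b(\bar w,\kappa,u)$ be the minimizer of $R_{\bar w}(b)+u'b+\kappa h(b)$
over $b\in B$. This map has three properties.

(a) $\beta=b(\bar w(\beta),\kappa,\xi(\beta))$, with $\kappa$ as in Step 1. Indeed,
$\nabla R_{\bar w}(\beta)+\xi(\beta)=\nabla R_w(\beta)$, so the two problems have the same
optimality condition at $\beta$.

(b) It is $1/(2\mu)$-Lipschitz in $u$, by strong convexity.

(c) For fixed $\bar w$ and $u$, and every $N\ge1$, the curve
$\{b_\kappa=b(\bar w,\kappa,u):\kappa\ge0\}$ lies within distance $C/\sqrt N$ of a set of at
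most $N$ points. To see this, put $q(b)=R_{\bar w}(b)+u'b$. Label any two points of the
curve so that $h(b_{\kappa_2})\le h(b_{\kappa_1})$. Strong convexity at the minimizer
$b_{\kappa_1}$ gives
\[
\mu\|b_{\kappa_2}-b_{\kappa_1}\|^2\le
q(b_{\kappa_2})-q(b_{\kappa_1})+\kappa_1\big(h(b_{\kappa_2})-h(b_{\kappa_1})\big)
\le|q(b_{\kappa_2})-q(b_{\kappa_1})| .
\]
Moreover $q(0)-\|\nabla q(0)\|^2/(4\mu)\le q(b_\kappa)\le q(0)$, where the upper bound holds
because $0\in B$ minimizes $h$. This interval has length at most $C$. Divide it into $N$
equal parts, and take one point of the curve for each part that is attained.

Now let $(U_j)$ be admissible for $U$. For $j\ge j_0$, let $T^*_{j+2}$ be the union, over all
values of $\bar w$ and all $u\in U_j$, of the sets in (c) with $N=2^{2^j}$. Then
$|T^*_{j+2}|\le2^{3\cdot2^j}\le2^{2^{j+2}}$, and (a)--(c) give
\[
\dist(\beta,T^*_{j+2})\le\frac1{2\mu}\dist(\xi(\beta),U_j)+C2^{-2^{j-1}},\qquad\beta\in T .
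\]
For $j<j_0+2$ take $T^*_j=\{0\}$, so that $\dist(\beta,T_j^*)\le M$. Summing with weights
$2^{j/2}$ and taking the infimum over $(U_j)$ proves \eqref{eq:TU}.

\medskip\noindent\emph{Step 4: conclusion.} By F1, \eqref{eq:U} and \eqref{eq:TU},
\[
\Gamma\le C\sqrt{k\log(2L)}+C\Gamma/\sqrt k .
\]
Choose $k$, depending only on $\mu$ and $K$, so that the last term is at most $\Gamma/2$.
Since $\Gamma$ is finite, the result follows. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

For each $l$, apply F3 with $z=H+\log2$ to two sets. The first is the unit ball of
$\R^{p+2}$, whose width is at most $\sqrt{p+2}$. The second is $\{(1,-\beta')':\beta\in T\}$,
whose width is $W(T)\le C\sqrt H$ by Proposition \ref{prop:width}. There are
$2(L+1)\le4L$ events. So, with probability at least $1-e^{-x}$,
\[
\zeta\le C\sqrt{\frac{p+H}{n}}\le\frac\mu6,\qquad
\max_{0\le l\le L}\sup_{\beta\in T}|D_l(\beta)|\le C\sqrt{\frac Hn},
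\]
where we used the lower bound on $n$. In particular $\zeta^2\le Cr$. Every
$\beta(\lambda,f)$ belongs to $T$ and has norm at most $M$, so \eqref{eq:stab} gives
\eqref{eq:main1}.

For \eqref{eq:main2}, let $\Delta=\hat\beta(\lambda,f)-\beta(\lambda,f)$, so that
$\|\Delta\|^2\le Cr$. By \eqref{eq:D},
\[
|D_l(\hat\beta(\lambda,f))|\le C\sqrt{H/n}+C\zeta\|\Delta\|+\zeta\|\Delta\|^2\le Cr .
\]
\qed

\subsection*{Proof of Theorem \ref{thm:sparse}}

Write $\beta=\beta(\lambda,f)$ and, in this proof, $r=s\log(ep/s)/n+\varepsilon$. Both
$\beta$ and $\check\beta$ have norm at most $M$, so we may assume $r\le1$. Put
$a^2=(s\log(ep/s)+H+\log n)/n$. Since $H/n=\varepsilon^2\le\varepsilon$ and
$(\log n)/n\le\varepsilon$, we have $a^2\le2r$.

\medskip\noindent\emph{Step 1: deviation bounds.}
Let $V\subset\R^{p+1}$ be a fixed set of unit vectors with $W(V)\le Ca\sqrt n$. Apply F3 to
the single vector $v_0=(1,-\beta')'$, and to the sets of vectors $(0,v')'$, $v_0+(0,v')'$
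and $v_0-(0,v')'$ with $v\in V$. Polarization then bounds the cross terms
$v_0'(\hat S_l-S_l)(0,v')'$ by $Ca$. By a union bound, with probability at least
$1-e^{-x}/2$,
\begin{equation}\label{eq:loc}
\max_{0\le l\le L}|\hat R_l(b)-R_l(b)|\le C\varepsilon+Ca\|b-\beta\|
\end{equation}
for all $b$ such that $\|b\|\le M$ and $b-\beta$ is a multiple of a vector of $V$. Here the
quadratic term is absorbed using $\|b-\beta\|\le2M$.

If $h(b)\le h(\beta)$, the triangle inequality shows that the $\ell_1$ mass of the slopes of
$b-\beta$ outside the support of $\beta$ is at most their mass on that support. Thus
$\|b-\beta\|_1\le2\sqrt{s+1}\,\|b-\beta\|$. The unit vectors with $\ell_1$ norm at most
$2\sqrt{s+1}$ form a set of width at most $C\sqrt{s\log(ep/s)}$ \cite{PV}. So
\eqref{eq:loc} holds for all $b$ with $\|b\|\le M$ and $h(b)\le h(\beta)$.

Next condition on the training data. There are at most $1+nM\sqrt p$ candidates, and
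$\log p\le s\log(ep/s)$. By F2 their directions from $\beta$ form a set of width at most
$Ca\sqrt n$. Hence \eqref{eq:loc}, with $\tilde R_l$ in place of $\hat R_l$, holds for all
candidates with probability at least $1-e^{-x}/2$. We work on the intersection of the two
events. The constants so far do not depend on $C_1$ or $C_2$.

\medskip\noindent\emph{Step 2: a good candidate.}
Let $m$ be the largest budget not exceeding $h(\beta)$, and note that
$h(\beta)\le M\sqrt p$. Shrinking the slopes of $\beta$ by a common factor gives
$\beta^\circ$ with $h(\beta^\circ)=m$, $\|\beta^\circ\|\le M$ and
$\|\beta^\circ-\beta\|\le1/n\le\varepsilon$. Each $R_l$ is $C$-Lipschitz on the ball of
radius $M$. With \eqref{eq:loc} this gives
\[
\hat R_l(\beta^\circ)\le R_l(\beta)+C_1\varepsilon,\qquad 0\le l\le L,
\]
for a constant $C_1$, which we now fix. Thus $\beta^\circ$ is feasible for budget $m$, the
candidate $b_m$ exists, and $\hat R_0(b_m)\le R_0(\beta)+C_1\varepsilon$.

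Since $h(b_m)\le h(\beta)$, \eqref{eq:loc} shows that $F(b_m)-F(\beta)$ and all the
differences $R_l(b_m)-f_l$ are at most $C\varepsilon+Ca\|b_m-\beta\|$. By \eqref{eq:growth},
$\|b_m-\beta\|^2\le C(\varepsilon+a^2)\le Cr$. The validation bound now gives, for a
constant $C_3\ge1$,
\[
\tilde R_0(b_m)+\lambda h(b_m)\le F(\beta)+C_3r,\qquad
\tilde R_l(b_m)\le f_l+C_3r\quad(1\le l\le L).
\]

\medskip\noindent\emph{Step 3: selection.}
For any grid value $u\ge C_3r$, the candidate $b_m$ takes part in the minimization defining
$b(u)$. So $b(u)$ exists and $\tilde R_0(b(u))+\lambda h(b(u))\le F(\beta)+u$. The validation
bound and \eqref{eq:growth} give
\[
\mu\|b(u)-\beta\|^2\le u+C\varepsilon+Ca\|b(u)-\beta\|,
\]
whence $\|b(u)-\beta\|^2\le C_4u$. Set $C_2=4C_4$, and let $u_*\le2C_3r$ be the least grid
value that is at least $C_3r$. By the triangle inequality $u_*$ passes the test in the last
step of the algorithm, so the selected value is at most $u_*$. The test for the selected
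value, with $\bar u=u_*$, gives $\|\check\beta-b(u_*)\|\le2\sqrt{C_4u_*}$. Therefore
$\|\check\beta-\beta\|^2\le9C_4u_*\le Cr$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

In every group let $X_1,\ldots,X_p$ be independent standard normal variables, and let
$Y=X'b_l+\sigma_l\xi$ with $\xi$ standard normal and independent of $X$. Then
\[
\Sigma_l=I,\qquad R_l(\beta)=\sigma_l^2+\|\beta-b_l\|^2 .
\]
All $\|b_l\|$ and $\sigma_l$ below are bounded by absolute constants, so Assumption
\ref{as2} holds with an absolute $K_0$. By the Karush--Kuhn--Tucker conditions, a feasible
$\beta$ is optimal if some subgradient of $F$ at $\beta$ is a nonnegative combination of the
vectors $b_l-\beta$ of the active constraints. It suffices to prove the bound for each of
the two terms separately.

\medskip\noindent\emph{The term $\sqrt{\log(2L)/n}$ for $L\ge2$.}
We list only the intercept and the first slope, all other coordinates being zero. Let
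$\theta^4=\min\{1/16,(\log L)/(4n)\}$, $b_0=0$ and $\sigma_0=1$. Under the null hypothesis,
\[
b_1=(-\theta,2),\qquad b_2=\cdots=b_L=(\theta,2),\qquad
\sigma_1^2=\cdots=\sigma_L^2=2-\theta^2 .
\]
All constraints are active at $(0,1)$. There the subgradient $(0,2+\lambda)$ is a
nonnegative combination of $(\pm\theta,1)$, so $(0,1)$ is the solution.

For $j=2,\ldots,L$, alternative $j$ differs from the null only in that $\sigma_j^2=2$. Put
$\rho=(1-9\theta^2/16)^{1/2}$ and $\beta=(\theta/4,2-\rho)$. Then
\[
b_1-\beta=(-5\theta/4,\rho),\qquad b_j-\beta=(3\theta/4,\rho)
\]
have squared norms $1+\theta^2$ and $1$. So constraints $1$ and $j$ are active, and the
others hold. The subgradient $(\theta/2,4-2\rho+\lambda)$ has a positive second coordinate,
and the ratio of its first coordinate to its second lies in $(0,\theta/4]$. It is therefore
in the cone spanned by the two vectors displayed, and $\beta$ is the solution. Under every
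hypothesis, $R_l((0,2))\le2+\theta^2\le9/4$ for $l\ge1$.

The likelihood ratio of $N(0,(1+z)\sigma^2)$ to $N(0,\sigma^2)$ has second moment
$(1-z^2)^{-1/2}$ under the latter law. Here $z=\theta^2/(2-\theta^2)\le\theta^2$, so the
likelihood ratio of alternative $j$ has second moment at most $e^{n\theta^4}$ under the
null. These $L-1$ ratios are independent under the null. The $\chi^2$ divergence of the
uniform mixture of the alternatives from the null is thus at most
\[
\frac{e^{n\theta^4}-1}{L-1}\le\frac{L^{1/4}-1}{L-1}\le\frac14 ,
\]
and their total variation distance is at most $1/4$. The two error probabilities of any test
then sum to at least $3/4$. Consider the test that compares the estimated intercept with
$\theta/8$. It shows that, under the null or under some alternative, the estimation error is
at least $\theta/8$ with probability at least $3/8$. Finally,
$\theta^2\ge c\min\{1,\sqrt{\log(2L)/n}\}$.

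\medskip\noindent\emph{The same term for $L=1$.}
Keep $P_0$, and let $b_1=(0,2)$ and $\theta^4=1/(16n)$. Take $\sigma_1^2=3-\theta^2$ under
the null and $\sigma_1^2=3$ under the alternative. The solutions are $(0,2-\theta)$ and
$(0,2)$. The $\chi^2$ divergence is at most $e^{1/16}-1<1/4$, and the same testing argument
applies to the first slope.

\medskip\noindent\emph{The term $s\log(ep/s)/n$.}
If $s\log(ep/s)$ is below any given absolute constant, this term is dominated by the
previous one. We may therefore assume that it is large, and then so is $p$. Put
$\bar s=\min\{s,\lfloor p/4\rfloor\}$. By \cite[Lemma 4.10]{Mas} there are $N$ vectors in
$\{0,1\}^p$, each with $\bar s$ ones and with pairwise Hamming distances at least
$\bar s/2$, such that
\[
\log N\ge0.2\,\bar s\log(p/\bar s)\ge c\,s\log(ep/s).
\]
Multiply them by $\alpha>0$, where $\alpha^2\bar s=\min\{1/4,(\log N)/(8n)\}$, and prepend a
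zero intercept. Let $e=(0,1,\ldots,1)'/\sqrt p$. To each resulting vector $u$ associate the
model
\[
b_0=u,\ \ \sigma_0^2=1;\qquad b_1=u+e,\ \ \sigma_1^2=2;\qquad
b_l=0,\ \ \sigma_l^2=1\quad(l\ge2).
\]
The point $u$ is feasible, and constraint $1$ is active there. Since $u$ has nonnegative
entries, $\lambda\sqrt p\,e=\lambda\sqrt p\,(b_1-u)$ is a subgradient of $F$ at $u$. Hence
$\beta(\lambda,f)=u$ for every $\lambda$. Also $R_l(u+e/2)\le9/4$ for $l\ge1$, because
$\|u\|\le1/2$.

The Kullback--Leibler divergence between the data under two such models is
$\frac34n\|u-\bar u\|^2\le2n\alpha^2\bar s\le(\log N)/4$. By Fano's inequality
\cite[Chapter 2]{Tsy}, any rule for identifying $u$ errs, for some $u$, with probability at
least $3/4-\log2/\log N\ge1/2$. The solutions are at squared distance at least
$\alpha^2\bar s/2$ from one another. So, for some $u$, the squared error is at least
$\alpha^2\bar s/8$ with probability at least $1/2$. \qed

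\subsection*{Proof of Theorem \ref{thm:point}}

In this proof constants may depend on the problem. Define
\[
f_l^\circ=\hat f_l-D_l(\beta),\qquad \beta^\circ=\beta(\lambda,f^\circ),\qquad
\rho=\|\beta^\circ-\beta\| .
\]
Finite fourth moments give $\zeta=O_P(n^{-1/2})$, so $f^\circ-f=O_P(n^{-1/2})$. By the last
claim of Proposition \ref{prop:stab}, $\rho=O_P(n^{-1/4})$. Apply \eqref{eq:stab} with
$f^\circ$ in place of $f$. Its first term involves $D_l(\beta^\circ)-D_l(\beta)$, so by
\eqref{eq:D},
\begin{equation}\label{eq:back}
\|\hat\beta(\lambda,\hat f)-\beta^\circ\|^2\le O_P(n^{-1/2})\,\rho+O_P(n^{-1}).
\end{equation}
In particular $e_n=\rho+O_P(n^{-3/8})=O_P(n^{-1/4})$.

Let $I$ be the set of constraints active at $\beta$, and let $a_l=\nabla R_l(\beta)$. Write
$dF(\beta;v)$ for the directional derivative. Call $v$ \emph{linearly feasible} if it is a
feasible direction of $B$ at $\beta$ and $a_l'v\le0$ for all $l\in I$. Both $B$ and $h$ are
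polyhedral. By linear programming duality, a multiplier exists if and only if
$dF(\beta;v)\ge0$ for every linearly feasible $v$.

\medskip\noindent\emph{Part (i).}
By \eqref{eq:back} it suffices to prove that
$\|\beta(\lambda,\tilde f)-\beta\|=O(\|\tilde f-f\|_\infty)$ as $\tilde f\to f$. Suppose not.
Then there are $f^k\to f$ such that $\beta^k=\beta(\lambda,f^k)$ and
$\rho_k=\|\beta^k-\beta\|>0$ satisfy $\|f^k-f\|_\infty=o(\rho_k)$. Proposition
\ref{prop:stab} gives $\rho_k\to0$. Since $t(f^k)\le\|f^k-f\|_\infty$, we may add $t(f^k)$ to
the thresholds and assume that each $f^k$ is feasible.

Pass to a subsequence along which $v_k=(\beta^k-\beta)/\rho_k$ tends to a unit vector $v$,
and along which the following do not depend on $k$: the set $J$ of constraints with
$R_l(\beta^k)=f_l^k$, the inequalities of $B$ active at $\beta^k$, and the sign pattern of
$\mathcal A\beta^k$. By continuity $J\subseteq I$. For $l\in I$ we have
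$R_l(\beta^k)-R_l(\beta)\le f_l^k-f_l$, with equality on $J$. Dividing by $\rho_k$ gives
$a_l'v\le0$ on $I$ and $a_l'v=0$ on $J$. The cone of feasible directions of a polyhedron is
closed, so $v$ is linearly feasible and $dF(\beta;v)\ge0$.

We show that, for large $k$, $-v$ is a feasible descent direction at $\beta^k$. For
$l\in J$,
\[
\nabla R_l(\beta^k)'(-v)=-2\rho_kv_k'\Sigma_lv<0 .
\]
An inequality of $B$ that is active at all $\beta^k$ is also active at $\beta$, so $v$ is
parallel to its boundary. Thus $-v$ is a feasible direction.

Next, $dh(\beta^k;-v)=-dh(\beta;v)$ for large $k$. This can be checked for each row
$\alpha'$ of $\mathcal A$. If $\alpha'\beta\ne0$, the corresponding term of $h$ is linear
near $\beta$. If $\alpha'\beta=0=\alpha'\beta^k$, then $\alpha'v=0$. If
$\alpha'\beta=0\ne\alpha'\beta^k$, then $\alpha'v$ is zero or has the sign of
$\alpha'\beta^k$, so the derivative at $\beta^k$ in direction $-v$ is $-|\alpha'v|$.
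Consequently
\[
dF(\beta^k;-v)=-dF(\beta;v)-2\rho_kv_k'\Sigma_0v<0,
\]
which contradicts the optimality of $\beta^k$.

\medskip\noindent\emph{Part (ii).}
The upper bound was proved above. As no multiplier exists, there is a linearly feasible $v$
with $dF(\beta;v)<0$. Scale it so that $v'\Sigma_lv\le1$ for all $l$. By independence and
the central limit theorem, the probability of the event
\[
D_l(\beta)\le-n^{-1/2},\qquad l=1,\ldots,L,
\]
has a positive limit. On this event $f_l^\circ\ge f_l+n^{-1/2}$ for all $l$, so for large
$n$ the point $\beta+n^{-1/4}v$ is feasible for the thresholds $f^\circ$. Hence
$F(\beta^\circ)\le F(\beta)-c_1n^{-1/4}$ for some $c_1>0$. A subgradient of $F$ at $\beta$
gives $F(\beta^\circ)\ge F(\beta)-c_2\rho$ for some $c_2>0$. Thus
$\rho\ge(c_1/c_2)n^{-1/4}$ on the event, and the claim follows from
$e_n=\rho+O_P(n^{-3/8})$. \qed

\end{document}
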